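# Sharp and Unconditional Limitations of Temperature Scaling for Distributions with Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature scaling is the standard remedy for an overconfident classifier. Chidambaram and Ge showed that, when $k$ classes overlap, it can leave an expected KL divergence of order $\log k$. Their theorem assumes that the model has nearly equal logits on all wrong classes and changes little near the training data. We remove both assumptions for empirical risk minimization with a vanishing Jacobian penalty, proving a lower bound for every input density in every dimension. The bound holds even if an oracle picks a separate temperature for each input. For general models, we weaken the earlier hypotheses to a condition on the relative margin, and we determine the exact limiting error under this condition. In one dimension, we compute the error of the temperature-scaled Laplace kernel machine to within $\log 2$, and we show that on label-symmetric distributions matrix scaling obeys the same bounds. Finally, we show that localized $d$-Mixup attains error $O((\log k)/k)$ for every bounded density with boundedly many classes at each point, where the earlier guarantee was $O(1)$.

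## 1 Introduction

The probabilities reported by a classifier often matter as much as its predicted label. Suppose that a symptom is equally consistent with two diseases out of a thousand. A useful model should split its probability between those two. It should neither commit to one of them nor spread its doubt over the other 998.

Models trained to fit their data tend to commit. The usual correction is *temperature scaling* (Guo et al., 2017), which divides the logits by a number chosen after training. Chidambaram and Ge (2024) found that this can merely exchange the first mistake for the second. They consider balanced distributions in which classes overlap on a $1-\alpha$ fraction of their mass, and prove that the best temperature leaves an expected KL divergence of $\Omega((1-\alpha-1/k)\log k)$.

That result is conditional. It assumes that the wrong logits at each training point agree up to a constant, and that the logits are nearly constant around the training points. Neither property is derived from a training procedure. The bound also has an unspecified constant, and it concerns a single temperature and large $k$. We therefore ask:

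> *Does empirical risk minimization itself force temperature scaling to fail, and exactly how large is the failure?*

### 1.1 Main Contributions and Outline

Section 2 defines the error and the *overlap* $G$, the probability that two independent labels of the same input disagree. Section 3 describes the models. Section 4 contains the main results.

- **A stronger conditional theorem.** Theorem 4.3 gives the $\Omega((1-\alpha)\log k)$ bound for input-dependent temperatures. It allows the spread of the wrong logits to be any constant multiple of the margin, and it needs no class balance.
- **The exact value.** Theorem 4.4 finds the least limiting error of confident models, for every density and every $k\ge2$. It shows that the dependence on the relative margin is optimal.
- **An unconditional theorem.** Theorem 4.5 proves the lower bound for empirical risk minimization (ERM) with a vanishing Jacobian penalty, with no assumption on the trained model. Proposition 4.1 gives the sharp constant in one dimension and extends the bound to matrix scaling.
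- **A wider separation.** Theorem 4.6 shows that localized $d$-Mixup recovers the true posterior up to its optimization tolerance.

The main idea is that projecting the logits onto a simplex preserves unit margins and cannot increase a first-order penalty. The max-margin solution therefore has exactly equal wrong logits at every training point. It is also bounded, which yields the required regularity.

Section 5 treats two-class Gaussians and high-dimensional data with label noise. All proofs are in Appendix A.

### 1.2 Related Work

**Limits of post-training calibration.** The closest work is Chidambaram and Ge (2024). The error measure, the $d$-Mixup objective, and the observation that a temperature cannot single out the overlapping class are theirs. Ma and Blaschko (2021) prove a limitation of accuracy-preserving maps for binned top-label calibration error. Mattei and Loureiro (2026) characterize temperature scaling as the only accuracy-preserving linear scaler. Input-dependent temperatures are studied by Tomani et al. (2022) and Joy et al. (2023).

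**Interpolating models.** Rakhlin and Zhai (2019), Buchholz (2022) and Karhadkar et al. (2026) prove constant excess risk for Sobolev interpolation in regression. Like the last of these, we use Morrey's inequality near training points. Those results do not involve recalibration or growth with the number of classes. Equal wrong logits are a feature of neural collapse (Papyan et al., 2020), and Wang et al. (2021) derive them for linear multiclass SVMs from a condition on the Gram matrix. Our derivation uses the margin property of the sparsemax projection (Martins and Astudillo, 2016). The passage from vanishing penalties to maximum margin follows Rosset et al. (2003).

**Local methods.** The overlap $G$ is the limiting error of the nearest neighbor rule (Cover and Hart, 1967). Our averaging lemma is a simple instance of the stabilization method (Penrose and Yukich, 2003). Restricting Mixup (Zhang et al., 2018) to nearby points was studied by Baena et al. (2022).

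## 2 Theoretical Preliminaries

**Notation.** The training set consists of the first $N\ge2$ terms $(x_i,y_i)$ of an i.i.d. sequence from a distribution $\pi$ on $\mathbb R^d\times[k]$, where $k\ge2$. We write $\pi_X$ for the input marginal, $f$ for its density when there is one, and $\eta_y(x)=\pi(Y=y\mid X=x)$. The closed ball $B(x,r)$ has volume $V(r)$. Norms of vectors are Euclidean and norms of matrices are Frobenius.

A model is a measurable map $g:\mathbb R^d\to\mathbb R^k$ with coordinates $g^y$. We write $\phi$ for the softmax and $\ell(z,y)=-\log\phi^y(z)$. The conditional entropy of $Y$ given $X$ is $H$, and the overlap is
$$G=\mathbb E\big[1-\|\eta(X)\|^2\big]\in[0,1-1/k].$$
A class $y$ is *present* at $x$ if $\eta_y(x)>0$. If at most $M$ classes are present at each point, then $H\le\log M$.

**Calibration.** Following Chidambaram and Ge, we measure error by the expected divergence from the posterior, which is the excess log loss:
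$$\mathrm{Err}(g)=\mathbb E\,d_{\rm KL}\big(\eta(X),\phi(g(X))\big)=\mathbb E\,\ell(g(X),Y)-H.$$
The expectation is over a fresh test point. We consider temperature scaling, adaptive temperature scaling and matrix scaling, each with full knowledge of $\pi$:
$$\mathrm{Err}_{\rm TS}(g)=\inf_{T>0}\mathrm{Err}(g/T),\qquad \mathrm{Err}_{\rm ad}(g)=\inf_{T(\cdot)>0}\mathrm{Err}\big(g/T(\cdot)\big),\qquad \mathrm{Err}_{\rm MS}(g)=\inf_{W,b}\mathrm{Err}(Wg+b).$$
Here $T(\cdot)$ is any measurable function of the input, $W\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$. The last two quantities are at most the first.

## 3 Training Approaches

### 3.1 Empirical Risk Minimization

A temperature can undo any choice of scale, so we use a scale-free notion of confidence.

**Definition 3.1 ($\kappa$-Confidence).** For $\kappa\in(0,1]$, let $K_\kappa(y)$ be the cone of vectors $z\in\mathbb R^k$ such that $z^y$ is a maximal coordinate and
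$$\min_{s\ne y}(z^y-z^s)\ge\kappa\max_{s\neq y}(z^y-z^s).$$

A vector with margin $m>0$ whose wrong logits lie within $C$ of each other belongs to this cone for $\kappa=m/(m+C)$.

**Definition 3.2 (Confident Model).** For $\theta\in(0,1]$, the *cell* of $x_i$ is
$$C_i=\big\{x:\ \|x-x_i\|<\theta\min\{1,\|x-x_j\|\}\text{ for all }j\ne i\big\}.$$
A model $g$ is *$(\kappa,\theta)$-confident* if $g(x)\in K_\kappa(y_i)$ for all $i$ and all $x\in C_i$.

The cells are disjoint, shrunken Voronoi cells. For a probability vector $\eta$ with entropy $H(\eta)$, the least error compatible with confidence in $y$ is
$$\Phi_\kappa(\eta,y)=\inf_{z\in K_\kappa(y)}d_{\rm KL}(\eta,\phi(z))\in[0,\log k].$$

**Lemma 3.3 (Cost of Confidence).**

1. Every $z\in K_\kappa(y)$ satisfies $\sum_s\eta_s\ell(z,s)\ge\kappa(1-\eta_y)\log k$. Hence $\Phi_\kappa(\eta,y)\ge\kappa(1-\eta_y)\log k-H(\eta)$.
2. If $\eta_y>0$ and $\eta$ has at most $M$ nonzero entries, then $\Phi_\kappa(\eta,y)\le\kappa(1-\eta_y)\log k+\log(M+1)$.
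3. $\Phi_\kappa(\eta,y)\ge\frac12(\max_s\eta_s-\eta_y)^2$.

We next describe a training procedure that provably produces confident models. Fix $p\in(d,\infty)$, so that the functions in the Sobolev space $W^{1,p}(\mathbb R^d;\mathbb R^k)$ are continuous. With $Dg$ denoting the Jacobian, let
$$R(g)=\int_{\mathbb R^d}\big(\|Dg\|^p+\|g\|^p\big)\,dx.$$

**Definition 3.4 (Jacobian-Penalized ERM).** For a training set with distinct inputs and $\lambda>0$, let $g_\lambda$ minimize $\frac1N\sum_i\ell(g(x_i),y_i)+\lambda R(g)$ over $W^{1,p}$. Let $g_*$ minimize $R(g)$ subject to $g^{y_i}(x_i)-g^s(x_i)\ge1$ for all $i$ and all $s\ne y_i$.

Both minimizers exist and are unique, by reflexivity, coercivity and strict convexity. As $\lambda\to0$, the model $g_\lambda$ converges in direction to $g_*$ (Appendix A.1). Put $v_y=e_y-\frac1k\mathbf 1$ and $\Delta_0=\mathrm{conv}\{v_1,\dots,v_k\}$.

**Lemma 3.5 (Structure of ERM).** There is a constant $\theta_0=\theta_0(d,p)>0$ such that the following hold for every $k$ and every training set with distinct inputs.

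1. The model $g_*$ takes values in $\Delta_0$, and $g_*(x_i)=v_{y_i}$ for all $i$.
2. The model $g_*$ is $(1/2,\theta_0)$-confident. So is $g_\lambda$ for all $\lambda$ below a positive threshold that depends on the training set.

An *ERM solution* will mean $g_*$, or $g_\lambda$ with $\lambda$ below this threshold.

### 3.2 Mixup

The $d$-Mixup objective trains on convex combinations of $d+1$ nearby points. Fix a radius $\rho>0$ and a set of shapes $\mathcal S\subset B(0,1)^d$ with positive Lebesgue measure $|\mathcal S|$. An ordered tuple $\sigma$ of $d+1$ distinct indices is *admissible* if
$$\big((x_{\sigma_j}-x_{\sigma_{d+1}})/\rho\big)_{j\le d}\in\mathcal S.$$
The distance and angle conditions of Chidambaram and Ge define one such set.

The objective averages $\sum_jw_j\,\ell\big(g(\sum_lw_lx_{\sigma_l}),y_{\sigma_j}\big)$ over admissible tuples and over weights $w$ uniform on the probability simplex. Let $S_\sigma$ be the convex hull of the tuple, which is almost surely nondegenerate when $\pi_X$ has a density. Let $w^\sigma(z)$ be the barycentric coordinates of $z$ in $S_\sigma$. The objective is then proportional to $\int\sum_y\xi_y(z)\ell(g(z),y)\,dz$, where
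$$\xi_y(z)=\sum_{\sigma\text{ admissible}}\frac{\mathbb 1\{z\in S_\sigma\}}{\mathrm{vol}(S_\sigma)}\sum_{j:\,y_{\sigma_j}=y}w^\sigma_j(z).$$
As those authors show, the optimal prediction is $q_y=\xi_y/\sum_s\xi_s$. We set $q=0$ where the denominator vanishes.

**Definition 3.6 ($d$-Mixup Interpolator).** Let $0<k\varepsilon'\le\varepsilon\le1$. A model is a $d$-Mixup interpolator with tolerance $\varepsilon$ and floor $\varepsilon'$ if $\phi^y(g(z))\ge\max\{q_y(z)-\varepsilon,\varepsilon'\}$ for all $y$ and almost all $z$.

For example, one may predict $(1-\varepsilon)q+\frac\varepsilon k\mathbf 1$ where $q\neq0$, and predict uniformly elsewhere. Some floor is needed because the log loss is unbounded.

## 4 Main Theoretical Results

We start in one dimension, where the trained model can be written down.

### 4.1 Warm-Up: The Sharp Constant in One Dimension

For $d=1$ and $p=2$, the penalty $R$ is the squared norm associated with the Laplace kernel $\frac12e^{-|x-x'|}$. Thus $g_*$ is the multiclass kernel SVM. This is also the limiting direction of gradient flow on the unpenalized cross-entropy of the kernel model (Soudry et al., 2018; Lyu and Li, 2020).

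**Proposition 4.1.** Let $d=1$ and $p=2$, and let $\pi_X$ have a density. Almost surely,
$$G\log k-H\ \le\ \liminf_{N\to\infty}\mathrm{Err}_{\rm TS}(g_*)\ \le\ \limsup_{N\to\infty}\mathrm{Err}_{\rm TS}(g_*)\ \le\ G\log k-H+\log2.$$
If the law of $\eta(X)$ is invariant under permutations of the classes, the same bounds hold for $\mathrm{Err}_{\rm MS}(g_*)$.

**Proof Sketch.** In the limit, the logits interpolate linearly between the one-hot labels of the two neighbors of a test point. These labels disagree with probability $G$, and the resulting loss can be bounded directly. Under label symmetry, averaging over permutations reduces any matrix to a temperature.

In the *overlapping intervals* of Chidambaram and Ge, $k$ equally likely classes are uniform on unit intervals. Taking $k$ even, these form separated pairs, each overlapping in length $1-\alpha$. Then $G=(1-\alpha)/2$ and $H=(1-\alpha)\log2$, so the limiting error is within $\log 2$ of $\frac{1-\alpha}2\log k$.

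For a label-symmetric example, give each pair of classes its own interval, with equal masses and a fair choice between the two labels. Matrix scaling then leaves error at least $\frac12\log k-\log2$.

### 4.2 Generalizing to Higher Dimensions

**Definition 4.2 (Overlap Region).** A set $U$ is a *$(u,\tau,M)$-overlap region* if $\pi_X(U)=u>0$ and, at every $x\in U$, at most $M$ classes are present and $\max_y\eta_y(x)\le1-\tau$.

Our first theorem applies to any distribution. It needs confidence only on part of the neighborhoods of some of the training points.

**Theorem 4.3.** Let $U$ be a $(u,\tau,M)$-overlap region and let $a,b,\gamma>0$. Suppose that $\pi_X(U\cap B(x,\gamma))\le b/N$ for all $x$. With probability at least $1-\exp(-a^2u^2N/(2b^2))$, every $\kappa\in(0,1]$ and every model $g$ with
$$\sum_{i:\,x_i\in U}\pi_X\big\{x\in U\cap B(x_i,\gamma):\ g(x)\in K_\kappa(y_i)\big\}\ge au\tag{4.1}$$
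satisfy
$$\mathrm{Err}_{\rm ad}(g)\ge\frac{a^2u}{4b(1+b)}\big(\kappa\tau\log k-\log M\big).$$

**Proof Sketch.** Little mass lies in many of the balls at once. The confident sets therefore have a large union, and Lemma 3.3 applies on it.

To recover the bound of Chidambaram and Ge, let $U$ be the union of their overlapping regions. Then $u=\Omega(1-\alpha)$, the density on $U$ is $\Theta(1/k)$, and $\tau$ and $M$ are constants. Their balls have volume $\Theta(k/N)$, so $b=O(1)$.

Their models have margin above $\log k$, wrong logits within $O(1)$ of each other, and logits that move by $O(\gamma)$ on most of the ball around each of $\Omega(uN)$ points. For large $k$ and $N$, this gives (4.1) with $\kappa=1/2$ and $a=\Omega(1)$. Here, as in their proof, most balls must lie mostly inside $U$, which Lebesgue's differentiation theorem ensures for large $N$. We obtain $\mathrm{Err}_{\rm ad}=\Omega((1-\alpha)\log k)$.

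**Remark.** Their regularity condition is written for the top logit only. Their proof uses it for all logits, and we read it that way. Some such reading is needed. On the overlapping intervals, give logit $0$ to the classes present and $-t$ to the others, except that at $x_i$ only $y_i$ receives $0$. For large $t$ this model meets the literal conditions, and its error tends to $0$.

The next theorem identifies the best error that confident models can achieve.

**Theorem 4.4.** Let $\pi_X$ have a density and let $\kappa,\theta\in(0,1]$. Almost surely,
$$\lim_{N\to\infty}\ \inf_{g\ (\kappa,\theta)\text{-confident}}\mathrm{Err}_{\rm ad}(g)=\theta^d\,\mathbb E\,\Phi_\kappa(\eta(X),Y).$$
The same holds for $\mathrm{Err}_{\rm TS}$. If at most $M$ classes are present at each point, the limit is within $\theta^d\log(M+1)$ of $\kappa\,\theta^d\,G\log k$.

**Proof Sketch.** The infimum can be taken separately at each input. Near a typical input, the training set looks like a Poisson process. In that process, the input lies in a cell with probability $\theta^d$, and the label of the cell has law $\eta(X)$.

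Thus, for fixed $d$, $\theta$, $M$ and $G>0$, confidence forces the error to diverge *if and only if* $\kappa\log k\to\infty$. At margin $\log k$, this permits the wrong logits to spread over $o(\log^2k)$, in place of $O(1)$, and no further.

We now remove the assumptions on the trained model.

**Theorem 4.5.** Let $\pi_X$ have a density $f$, let $g$ be an ERM solution, and let $\theta_0=\theta_0(d,p)$ be as in Lemma 3.5.

1. Almost surely,
$$\liminf_{N\to\infty}\mathrm{Err}_{\rm ad}(g)\ \ge\ \theta_0^d\,\mathbb E\,\Phi_{1/2}(\eta(X),Y)\ \ge\ \theta_0^d\Big(\frac G2\log k-H\Big).$$
2. Suppose that $f\le\Lambda$. Let $U$ be a $(u,\tau,M)$-overlap region, and let $\nu,r_0\in(0,1]$ satisfy $\pi_X(B(x,r))\ge\nu\Lambda V(r)$ for all $x\in U$ and $r\le r_0$. If $N\ge1/(\Lambda V(r_0))$, then with probability at least $1-\exp(-u^2\nu^2\theta_0^{2d}N/32)$,
$$\mathrm{Err}_{\rm ad}(g)\ge\frac{u\nu\theta_0^d}8\Big(\frac\tau2\log k-\log M\Big).$$

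The uniform prediction has error at most $\log k$, so the order in $k$ is optimal. For the overlapping intervals, part 2 applies with $\Lambda=2/k$, $\nu=1/4$ and $r_0=1$, as soon as $N\ge k/4$.

Mixup escapes these bounds, and it needs no separation between classes to do so.

**Theorem 4.6.** Let $\pi_X$ have a bounded density, with at most $M$ classes present at each point. Fix $\mathcal S,\varepsilon,\varepsilon'$, and let $\rho\to0$ and $N\rho^d\to\infty$. Every $d$-Mixup interpolator with tolerance $\varepsilon$ and floor $\varepsilon'$ satisfies
$$\mathrm{Err}(g)\le2M\varepsilon\log(6\varepsilon/\varepsilon')+o(1),$$
where the $o(1)$ term does not depend on $g$ and tends to $0$ in probability.

For $\varepsilon=1/k$, $\varepsilon'=1/k^2$ and constant $M$, the limiting bound is $O((\log k)/k)$. Chidambaram and Ge obtain $O(1)$ with a constant mixing radius, under separation, coverage and balance assumptions. Their guarantee has an explicit failure probability, whereas ours is asymptotic in $N$.

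## 5 Examples

Chidambaram and Ge ran experiments on two-class Gaussians and on data with paired label flips. We give a rigorous counterpart of each.

### 5.1 Two Gaussian Classes

By Lemma 3.3(3), the first bound in Theorem 4.5 is positive whenever $\Pr[\eta_Y(X)<\max_s\eta_s(X)]>0$. This holds for two equally likely classes $\mathcal N(0,I)$ and $\mathcal N(\mu,I)$ with $\mu\ne0$. The error of ERM solutions therefore stays bounded away from zero already for $k=2$, as those experiments suggested.

### 5.2 Label Noise in High Dimensions

The factor $\theta_0^d$ is small when $d$ is large. In that regime, test points may be far from all training points, but the projection argument can still apply.

Let the clean class $c$ be uniform on $[k]$, and let $X\sim\mathcal N(e_c,I_d/d)$. Independently of the Gaussian noise, let $Y=c$ with probability $1-\epsilon$, and otherwise let $Y$ be a fixed partner $s(c)\ne c$. Assume $0<\epsilon<1/2$. Let $g(x)=Wx$ minimize $\|W\|$ subject to all training margins being at least $1$.

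**Proposition 5.1.** Fix $k$, $\epsilon$ and $\zeta>0$. For all large $N$, and all $d$ large enough in terms of $N$, the following holds with probability at least $1-\zeta$. The model $g$ predicts the clean class on at least a $1-\zeta$ fraction of test inputs, and
$$\mathrm{Err}_{\rm ad}(g)\ge\Big(\frac{\epsilon(1-2\epsilon)}{1-\epsilon}-\zeta\Big)\log k-1.$$

Temperature scaling can thus fail, with a dimension-free constant, even when the accuracy is nearly optimal.

## 6 Conclusion

The cost of confidence on overlapping classes is governed by the relative margin, the overlap and $\log k$. For Jacobian-penalized ERM, this confidence follows from the training objective, and no choice of temperatures removes the cost.

Two questions remain open. We do not know the sharp constant in Theorem 4.5. Also, the projection argument does not apply directly to deep networks with weight decay, so for them the hypothesis of Theorem 4.3 must still be checked.

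## A Full Proofs

We use three standard results.

- **McDiarmid's inequality.** Suppose a function of $N$ independent variables changes by at most $c$ when one variable changes. Then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(Nc^2))$.
- **Morrey's inequality** (Evans, 2010, §5.6.2). For a scalar $\psi\in W^{1,p}$ with $p>d$, and $r=\|x-x_0\|$,
$$|\psi(x)-\psi(x_0)|\le C_{d,p}\,r^{1-d/p}\|\nabla\psi\|_{L^p(B(x_0,2r))}.$$
Moreover, $W^{1,p}(\mathbb R^d)$ embeds continuously in $C^{0,1-d/p}(\mathbb R^d)$.
- **Convergence of convex functions** (Rockafellar, 1970, Theorem 10.8). Finite convex functions on $\mathbb R^n$ that converge on a dense set to a finite convex function converge to it locally uniformly.

### A.1 Proofs of Lemmas 3.3 and 3.5

**Proof of Lemma 3.3.** Put $a=\kappa(1-\eta_y)\in[0,1]$.

(1) Shift $z$ so that $z^y=0$, and let $t=-\min_sz^s$. Every wrong logit lies in $[-t,-\kappa t]$. Hence
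$$\sum_s\eta_s\ell(z,s)=\log\sum_se^{z^s}-\sum_s\eta_sz^s\ge\max\{0,\log k-t\}+at\ge a(\log k-t)+at=a\log k.$$

(2) Take $z^y=0$, take $z^s=-\kappa\log k$ for the other classes with $\eta_s>0$, and take $z^s=-\log k$ for the rest. Then $z\in K_\kappa(y)$, $\sum_se^{z^s}\le M+1$ and $-\sum_s\eta_sz^s=a\log k$.

(3) For $z\in K_\kappa(y)$ and $s\ne y$ we have $\phi^y(z)\ge\phi^s(z)$. Therefore $\|\eta-\phi(z)\|_1\ge\eta_s-\eta_y$. Apply Pinsker's inequality. ∎

**Proof of Lemma 3.5.** *Step 1: the logits lie in the simplex.* Let $P$ be the Euclidean projection onto $\Delta_0$. We have $P(z)=v_y$ if and only if $\langle z-v_y,v_s-v_y\rangle\le0$ for all $s\neq y$. This inner product equals $z^s-z^y+1$, so
$$P(z)=v_y\iff z^y-z^s\ge1\text{ for all }s\ne y.\tag{A.1}$$
Thus $P(g_*(x_i))=v_{y_i}$, and $P\circ g_*$ satisfies the margin constraints.

The map $P$ is 1-Lipschitz and fixes $0\in\Delta_0$. So $P\circ g_*\in W^{1,p}$, with $\|P\circ g_*\|\le\|g_*\|$ and $\|\partial_j(P\circ g_*)\|\le\|\partial_jg_*\|$ almost everywhere. It follows that $R(P\circ g_*)\le R(g_*)$. Uniqueness gives $g_*=P\circ g_*$, which proves part 1.

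*Step 2: a local energy bound.* We use Caccioppoli's cutoff argument. Fix $i$, and put
$$\delta=\min\Big\{1,\min_{j\ne i}\|x_j-x_i\|\Big\},\qquad e=g_*-v_{y_i}.$$
Step 1 gives $\|e\|\le\sqrt2$ and $\|g_*\|\le1$ everywhere. Choose a Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ on $B(x_i,\delta/2)$, vanishes where $\|x-x_i\|\ge\delta$, and has $\|\nabla\chi\|\le2/\delta$.

The function $\chi^pe$ vanishes at every training input. Hence $g_*+t\chi^pe$ is feasible for every real $t$, and its penalty has derivative zero at $t=0$. With $J=\int\chi^p\|Dg_*\|^p$, this yields
$$J\le p\int\chi^{p-1}\|Dg_*\|^{p-1}\|e\|\,\|\nabla\chi\|+\int\chi^p\|g_*\|^{p-1}\|e\|.$$
By Young's inequality, the right side is at most
$$\Big(1-\frac1p\Big)J+\frac1p\Big(\frac{2\sqrt2\,p}\delta\Big)^pV(\delta)+\sqrt2\,V(\delta).$$
Since $\delta\le1$, we obtain $J\le C\delta^{d-p}$, with $C$ depending only on $d$ and $p$.

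*Step 3: confidence.* Apply Morrey's inequality to $\langle n,g_*\rangle$ for each unit vector $n\in\mathbb R^k$. For $r=\|x-x_i\|\le\delta/4$, this gives
$$\|g_*(x)-v_{y_i}\|\le A\,(r/\delta)^{1-d/p},$$
where $A$ depends only on $d$ and $p$.

If $x\in C_i$, then $r<\theta$ and $r<\theta(r+\|x_j-x_i\|)$ for all $j\ne i$. Thus $r/\delta<\theta/(1-\theta)$. Choose $\theta_0\in(0,1/5]$ with $A(\theta_0/(1-\theta_0))^{1-d/p}\le1/10$. Then $\|g_*-v_{y_i}\|\le1/10$ on $C_i$.

If $\|z-v_y\|\le1/5$, every gap $z^y-z^s$ with $s\ne y$ lies in $[1-\sqrt2/5,\,1+\sqrt2/5]$. The ratio of these endpoints exceeds $1/2$, so $z\in K_{1/2}(y)$. Consequently, every model within $1/10$ of $g_*$ on the bounded set $\bigcup_iC_i$ is $(1/2,\theta_0)$-confident, and so are its positive multiples.

*Step 4: small penalties.* Let $\hat L$ be the training loss, and let $m_\lambda$ be the least training margin of $g_\lambda$. For every $t>0$,
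$$\hat L(g_\lambda)\le\hat L(tg_*)+\lambda t^pR(g_*)\le ke^{-t}+\lambda t^pR(g_*).$$
Hence $\hat L(g_\lambda)\to0$ and $m_\lambda\to\infty$ as $\lambda\to0$.

Let $t_\lambda=(R(g_\lambda)/R(g_*))^{1/p}$. The models $t_\lambda g_*$ and $g_\lambda$ have equal penalties, so for small $\lambda$,
$$\frac{e^{-m_\lambda}}{2N}\le\frac{\log(1+e^{-m_\lambda})}N\le\hat L(g_\lambda)\le\hat L(t_\lambda g_*)\le ke^{-t_\lambda}.$$
Thus $t_\lambda\le m_\lambda+\log(2Nk)$. The models $g_\lambda/m_\lambda$ are therefore feasible, with penalty at most $(1+o(1))R(g_*)$.

By reflexivity, Morrey's embedding and Arzelà–Ascoli, every sequence of these models with $\lambda\to0$ has a subsequence that converges weakly and locally uniformly. The limit is feasible and has penalty at most $R(g_*)$, so it is $g_*$. Hence $g_\lambda/m_\lambda\to g_*$ locally uniformly, and Step 3 finishes the proof. ∎

### A.2 Local Averaging Lemma and Proof of Proposition 4.1

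Suppose $\pi_X$ has a density $f$. Let
$$\omega_N(x)=\{(N^{1/d}(x_i-x),y_i)\}_{i\le N}$$
be the training set magnified around $x$. Let $\omega_x$ be a Poisson process on $\mathbb R^d$ with constant intensity $f(x)$ and independent labels of law $\eta(x)$.

**Lemma A.1.** Let $F(x,\omega)$ be a bounded measurable function of a point and a labeled configuration. For each integer $t\geq1$, let $D_t$ be a measurable set of configurations such that $\mathbb 1_{D_t}$ and $F\mathbb 1_{D_t}$ depend on $\omega$ only through its points in $B(0,t)$. Assume that $\Pr[\omega_x\in D_t]\to1$ as $t\to\infty$ whenever $f(x)>0$.

Let $F_N$ be uniformly bounded functions, depending on the training set, such that for each $t$,
$$\sup\{|F_N(x)-F(x,\omega_N(x))|:\ \omega_N(x)\in D_t\}\to0.$$
Then $\int F_N\,d\pi_X\to\int\mathbb E F(x,\omega_x)\,d\pi_X(x)$ almost surely.

**Proof.** First suppose that $|F|\le1$, that $F$ depends only on the points in $B(0,t)$, and that $F_N(x)=F(x,\omega_N(x))$.

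Let $x$ be a Lebesgue point of every $f\eta_y$, with $f(x)>0$. The number of points of $\omega_N(x)$ in $B(0,t)$ is binomial, and it converges in total variation to a Poisson variable with mean $f(x)V(t)$. Given this number, the labeled points are i.i.d. By the Lebesgue point property, their law converges in total variation to the product of the uniform law on the ball and $\eta(x)$. Hence $\mathbb EF_N(x)\to\mathbb EF(x,\omega_x)$ for $\pi_X$-almost every $x$.

Now restrict the integral to $\{f\le b\}$. Its mean converges, by dominated convergence. Replacing one sample changes the integrand only on two balls of volume $V(t)/N$, so it changes the integral by at most $4bV(t)/N$. McDiarmid's inequality and Borel–Cantelli give almost sure convergence of the restricted integral. Letting $b\to\infty$ through the integers removes the restriction.

In general, apply this case to $F\mathbb 1_{D_t}$ and to $\mathbb 1_{D_t}$. The integrals of $F_N$ and of $(F\mathbb 1_{D_t})(x,\omega_N(x))$ differ by at most $o(1)+C\pi_X\{x:\omega_N(x)\notin D_t\}$, where $C$ bounds $|F_N|$. This tends to $C\int\Pr[\omega_x\notin D_t]\,d\pi_X(x)$. Let $t\to\infty$. ∎

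**Proof of Proposition 4.1.** *The limiting loss.* Between adjacent inputs $x_-<x_+$ with labels $a$ and $b$, minimality gives $g_*''=g_*$. By Lemma 3.5(1),
$$g_*(x)=\frac{\sinh(x_+-x)\,v_a+\sinh(x-x_-)\,v_b}{\sinh(x_+-x_-)}.$$
Put $\bar g=g_*+\frac1k\mathbf 1$, which takes values in the probability simplex. On this interval, $\bar g$ differs from the linear interpolation of $e_a$ and $e_b$ by an amount that tends uniformly to $0$ with $x_+-x_-$.

The coordinates of $\bar g$ sum to $1$, so the affine functions of $g_*$ are exactly the functions $W\bar g$. Temperature $T$ corresponds to $W=I/T$. Let $L_N(W)=\mathbb E\,\ell(W\bar g(X),Y)$. Apply Lemma A.1, with $D_t$ the event that both $[-t,0]$ and $(0,t]$ contain a point. For each $W$, almost surely,
$$L_N(W)\to L(W):=\mathbb E\,\ell(WQ,Y),\qquad Q=(1-w)e_A+we_B.$$
Here $A,B,Y$ are independent with law $\eta(X)$ given $X$, and $w$ is an independent uniform variable on $[0,1]$. Almost surely, this convergence holds for all rational $W$. By convexity it is then locally uniform.

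*Temperatures.* We have $\mathbb EQ^Y=\Pr[A=B]=1-G$, so
$$L(\beta I)=\mathbb E\log\sum_se^{\beta Q^s}-\beta(1-G).$$
Convexity gives $k^{Q^s}\le1+(k-1)Q^s$. At $\beta=\log k$ the sum is therefore at most $2k$, and $L(\beta I)\le G\log k+\log2$. This proves the upper bounds.

The lower bounds are trivial if $G=0$, so assume $G>0$. For $\beta\ge0$, the logarithm is at least $\beta$ when $A=B$, and it is always at least $\max\{\log k,\beta/2\}$. Hence
$$L(\beta I)\ge G\max\{\log k,\beta/2\}.\tag{A.2}$$

Suppose $L$ is coercive on a closed convex cone of matrices. Then the infima of $L_N$ over the cone converge to that of $L$. Indeed, choose a radius such that $L>L(0)+1$ at all points of the cone with that norm. For large $N$ we have $L_N>L_N(0)$ at those points, and by convexity at all points of larger norm. Inside that radius the convergence is uniform. Applying this to $\{\beta I:\beta\ge0\}$ and using (A.2) proves the claim for $\mathrm{Err}_{\rm TS}$.

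*Matrices.* Assume label symmetry. Subtracting a constant from a column of $W$ does not change the predictions, so we may restrict to matrices with zero column sums. By symmetry and $G>0$, we have $\Pr[A=B=a,\,Y=b]>0$ for all $a,b$. Also, $\sum_b\ell(We_a,b)$ is at least the difference between the largest and smallest entries of $We_a$. Thus $L$ is coercive on this subspace, and it suffices to prove $L\ge G\log k$.

For every permutation matrix $\Pi$, symmetry gives $L(\Pi W\Pi^\top)=L(W)$. The average of these matrices has the form $\beta I+c\mathbf 1\mathbf 1^\top$, so convexity gives $L(W)\ge L(\beta I)$ for some real $\beta$. If $\beta\ge0$, use (A.2). If $\beta<0$, Jensen's inequality gives
$$L(\beta I)\ge\log k+\beta\big(1/k-(1-G)\big)\ge\log k,$$
because $G\le1-1/k$. ∎

### A.3 Proofs of Theorems 4.3, 4.4 and 4.5

Each $K_\kappa(y)$ is closed under positive scaling, and KL divergence is nonnegative. Lemma 3.3(1) therefore has the following consequence. Let $A$ be a subset of a $(u,\tau,M)$-overlap region, and suppose that $g(x)\in\bigcup_yK_\kappa(y)$ on $A$. Then
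$$\mathrm{Err}_{\rm ad}(g)\ge\pi_X(A)\,(\kappa\tau\log k-\log M)_+.\tag{A.3}$$

**Proof of Theorem 4.3.** Let $n(x)$ be the number of training inputs in $U\cap B(x,\gamma)$. It is binomial with mean at most $b$, so $\mathbb En(x)^2\le b(1+b)$. Put
$$m=\frac{b(1+b)}a,\qquad Z=\int_U(n-m)_+\,d\pi_X.$$
Since $(n-m)_+\le n^2/(4m)$, we have $\mathbb EZ\le au/4$. Replacing one sample changes $Z$ by at most $b/N$. By McDiarmid's inequality, $Z\le3au/4$ with the stated probability. This event does not depend on $g$ or $\kappa$.

Let $A$ be the union of the sets in (4.1). On the event above,
$$au\le\int_An\,d\pi_X\le m\,\pi_X(A)+\frac{3au}4.$$
Hence $\pi_X(A)\ge a^2u/(4b(1+b))$, and (A.3) applies. ∎

**Proof of Theorem 4.4.** Define $F_N(x)=\Phi_\kappa(\eta(x),y_i)$ for $x\in C_i$, and $F_N(x)=0$ outside the cells. Every confident model has $\mathrm{Err}_{\rm ad}(g)\ge\int F_N\,d\pi_X$.

Conversely, fix $\zeta>0$ and dense sequences in $\mathbb R^k$ and in each $K_\kappa(y)$. For $x\in C_i$, let $g(x)$ be the first element $z$ of the sequence in $K_\kappa(y_i)$ with $d_{\rm KL}(\eta(x),\phi(z))<F_N(x)+\zeta$. Outside the cells, do the same with the sequence in $\mathbb R^k$. This model is measurable and confident, and $\mathrm{Err}_{\rm TS}(g)\le\int F_N\,d\pi_X+\zeta$. Both infima therefore equal $\int F_N\,d\pi_X$.

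Let $r_1\le r_2$ be the distances from the origin to the two nearest points of a configuration $\omega$, and let $y(\omega)$ be the label of the nearest one. Apply Lemma A.1 with
$$F(x,\omega)=\Phi_\kappa(\eta(x),y(\omega))\,\mathbb 1\{r_1<\theta r_2\},$$
and with $D_t$ the event that $B(0,t)$ contains at least two points. On $D_t$, we have $F_N(x)=F(x,\omega_N(x))$ as soon as $tN^{-1/d}\le1$.

In $\omega_x$, the volumes $V(r_1)$ and $V(r_2)$ are the first two arrival times of a homogeneous Poisson process on the half-line. Their ratio $(r_1/r_2)^d$ is uniform on $[0,1]$ and independent of the labels. Hence
$$\mathbb EF(x,\omega_x)=\theta^d\sum_y\eta_y(x)\Phi_\kappa(\eta(x),y),$$
which proves the limit. The final claim follows from Lemma 3.3(1) and (2), because $\mathbb E[1-\eta_Y(X)]=G$. ∎

**Proof of Theorem 4.5.** The inputs are almost surely distinct, so $g$ is $(1/2,\theta_0)$-confident by Lemma 3.5. Part 1 follows from Theorem 4.4 and Lemma 3.3(1).

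For part 2, choose $r$ with $\Lambda V(r)=1/(2N)$. Then $r\le r_0\le1$. Let $A$ be the set of $x\in U$ such that $B(x,r)$ contains exactly one training input and that input is at distance less than $\theta_0r$ from $x$. Every point of $A$ lies in a cell. For $x\in U$,
$$\Pr[x\in A]=N\,\pi_X(B(x,\theta_0r))\,\big(1-\pi_X(B(x,r))\big)^{N-1}\ge\frac{\nu\theta_0^d}2\cdot\frac12.$$
So $\mathbb E\,\pi_X(A)\ge u\nu\theta_0^d/4$. Replacing one sample changes $\pi_X(A)$ by at most $2\Lambda V(r)=1/N$. By McDiarmid's inequality, $\pi_X(A)\ge u\nu\theta_0^d/8$ with the stated probability. Now apply (A.3). ∎

### A.4 Proof of Theorem 4.6

Let $f\le\Lambda$ and $f_y=f\eta_y$. Normalize the class weights by setting
$$\hat\xi_y=\frac{\xi_y}{N(N-1)\cdots(N-d)\,\rho^{d^2}|\mathcal S|}.$$
We first show that
$$\mathbb E\int|\hat\xi_y-f_yf^d|\,d\pi_X\to0.\tag{A.4}$$

*The mean.* Fix mixing weights $w$. Change variables from the $d+1$ inputs to their mixture $z$ and their shape $h=(h_1,\dots,h_d)$. The Jacobian is $\rho^{d^2}$. With $h_{d+1}=0$, the inputs are $z+\rho a_j$, where $a_j=h_j-\sum_lw_lh_l$ has norm at most $2$. Thus, for almost every $z$,
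$$\mathbb E\hat\xi_y(z)=\mathbb E_{h,w}\Big[\sum_jw_jf_y(z+\rho a_j)\prod_{l\ne j}f(z+\rho a_l)\Big],\tag{A.5}$$
where $h$ is uniform on $\mathcal S$. All factors are bounded by $\Lambda$, and translation is continuous in $L^1$. Replacing the factors one at a time shows that $\mathbb E\hat\xi_y\to f_yf^d$ in $L^1(dz)$, and hence in $L^1(\pi_X)$.

*The fluctuation.* For $\zeta>0$, let $\mathcal S_\zeta=\{h\in\mathcal S:|\det h|<\zeta\}$. Restricting (A.5) to these shapes shows that their contribution to $\hat\xi_y$ has expected $L^1(\pi_X)$ norm at most $\Lambda^{d+1}|\mathcal S_\zeta|/|\mathcal S|$. This tends to $0$ with $\zeta$, uniformly in $N$.

The remaining simplices have volume at least $\rho^d\zeta/d!$. Their contribution to $\hat\xi_y(z)$ is an average, over all ordered tuples of distinct indices, of nonnegative terms of size $O(\rho^{-d(d+1)})$. A term vanishes unless all its inputs lie in $B(z,2\rho)$, a ball of mass $O(\rho^d)$.

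Terms with disjoint index sets are independent. For two terms sharing $c\ge1$ indices, the expected product is
$$O\big(\rho^{-2d(d+1)}\rho^{d(2d+2-c)}\big)=O(\rho^{-dc}),$$
and such pairs form an $O(N^{-c})$ fraction of all pairs. For fixed $\zeta$, the variance is therefore $O\big(\sum_{c=1}^{d+1}(N\rho^d)^{-c}\big)$, uniformly in $z$. Letting $N\to\infty$ and then $\zeta\to0$ proves (A.4).

*The error.* Since $f(X)>0$ almost surely, (A.4) implies that $q(X)\to\eta(X)$ in probability, jointly over $X$ and the training set. Every interpolator satisfies
$$\mathrm{Err}(g)\le\int\sum_{y:\,\eta_y>0}\eta_y\log\frac{\eta_y}{\max\{q_y-\varepsilon,\varepsilon'\}}\,d\pi_X.$$
The integrand is bounded, and it is Lipschitz in $q$. So the right side converges in probability to its value at $q=\eta$.

At $q=\eta$, a term with $\eta_y\ge2\varepsilon$ is at most $\eta_y\varepsilon/(\eta_y-\varepsilon)\le2\varepsilon$. A term with $\eta_y<2\varepsilon$ is at most $2\varepsilon\log(2\varepsilon/\varepsilon')$. Both bounds are at most $2\varepsilon\log(6\varepsilon/\varepsilon')$, and there are at most $M$ terms. ∎

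### A.5 Proof of Proposition 5.1

For $d\ge N$, the Gram matrix $\Gamma$ of the inputs is almost surely positive definite. Let $Z\in\mathbb R^{N\times k}$ have the training logits $z_i$ as its rows. The least value of $\|W\|^2$ that produces these logits is $\mathrm{tr}(Z^\top\Gamma^{-1}Z)$. Hence $Z$ minimizes this strictly convex quadratic over the margin constraints, and
$$g(x)=Z^\top\Gamma^{-1}\big(\langle x,x_i\rangle\big)_{i\le N}.$$
The constraint set is closed and convex and does not depend on $\Gamma$. So the minimizer is continuous in the positive definite matrix $\Gamma$.

Fix $N$, the clean classes $c_i$ and the labels, and let $d\to\infty$. In probability,
$$\Gamma_{ij}\to\mathbb 1\{i=j\}+\mathbb 1\{c_i=c_j\},\qquad\langle X,x_i\rangle\to\mathbb 1\{c_i=c\}.$$
A clean class with $n$ samples gives a limiting block $I+\mathbf 1\mathbf 1^\top$, whose inverse is $I-\mathbf 1\mathbf 1^\top/(n+1)$. Its contribution to the objective is
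$$\frac1{n+1}\Big(\sum_i\|z_i\|^2+\sum_{i<j}\|z_i-z_j\|^2\Big),$$
with sums over the block. Applying the projection $P$ to every row does not increase this expression. By (A.1) and uniqueness, the limiting minimizer is $z_i=v_{y_i}$.

If $n_c$ samples have clean class $c$, it follows that, in probability,
$$g(X)\to\frac1{n_c+1}\sum_{i:\,c_i=c}v_{y_i}.$$
As $N\to\infty$, the right side tends almost surely to $(1-\epsilon)v_c+\epsilon v_{s(c)}$. This vector has top class $c$, and its gaps lie between $1-2\epsilon$ and $1-\epsilon$.

Fix $0<\kappa<(1-2\epsilon)/(1-\epsilon)$ and $\zeta'>0$. Take $N$ large and then $d$ large. By Markov's inequality, with probability at least $1-\zeta'$ over the training set, a $1-\zeta'$ fraction of test pairs $(X,c)$ have $g(X)\in K_\kappa(c)$ with positive margin. Apply Lemma 3.3(1) to the law of $Y$ given $(X,c)$. For every temperature function,
$$\mathbb E\,\ell\big(g(X)/T(X),Y\big)\ge(1-\zeta')\,\kappa\,\epsilon\log k.$$

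Finally, the first $k$ coordinates of $X$ identify $c$ with probability tending to $1$. Thus $H\le H(Y\mid c)+H(c\mid X)\le\log2+o(1)\le1$ for large $d$. Taking $\kappa$ close to $(1-2\epsilon)/(1-\epsilon)$ and $\zeta'$ small proves the proposition. ∎
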